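# Sharp stability thresholds for the shutdown of self-replicating agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an AI agent can create subagents, and that from every state the agent and all its descendants shut down within $N$ steps on average. Do they still shut down in a slightly different setting? Gunter, Liokumovich and Krakovna studied this question for a single agent. We answer it for self-replicating agents, with bounds that are independent of the number of states and have exact leading exponents. The main step is a new inequality for branching processes. If an agent can at most double in one step, its expected total population is at most $\exp(N^2/8+O(N\log N))$. This is attained, although a deterministic agent stays below $2^N$. To leading order in the exponent, shutdown then tolerates perturbations of size $e^{-N/2}$ in log-probabilities, $e^{-N^2/8}$ in total variation or KL divergence, and $\exp(-e^{N/2})$ in the bisimulation metric. The first two guarantees allow the deployed copies to communicate. The last covers all near-optimal policies. We give matching counterexamples in each case, and determine the worst-case probability of never shutting down beyond the total variation and KL threshold.

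## 1. Introduction

### 1.1. Power-seeking through subagents

An agent that can start copies of itself has little need to resist shutdown. Every copy may stop promptly while the population runs forever. The relevant quantity is therefore the time at which the last descendant stops.

Gunter, Liokumovich and Krakovna [2024] proposed bounded expected time to shutdown as a definition of safety, and asked whether it survives a small change of setting. Their motivating threat is a language model that copies itself to another server. They suggest excluding subagents in the definition of a safe state, while noting that their creation is hard to quantify. That option is unavailable for agents designed to delegate work.

We allow subagents and keep the same safety requirement. The difficulty is that every copy is exposed to the perturbation. Stability thus depends on the number of copies, while the requirement only limits how long they run.

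### 1.2. Findings

We first determine how large the expected population can be when the expected shutdown time is at most $N$ from every state (Theorem 5.1). For binary replication the answer is $\exp(N^2/8+O(N\log N))$. It is enough to check the requirement on runs of length about $e^{N/2}$, and substantially shorter runs do not suffice.

We then treat the two cases considered by Gunter et al.

**Case (1): near-optimal policies.** If all near-optimal policies shut down, this remains true in every environment close enough in the bisimulation metric (Theorem 6.2).

**Case (2): a fixed policy.** If one policy shuts down, so does every population whose copies behave nearly as that policy prescribes (Theorem 7.1).

For binary replication, the largest perturbation $\delta$ that is always harmless is as follows.

| Perturbation | Threshold |
|---|---|
| Log-probabilities, per step | $\log(1/\delta)=N/2+O(\log N)$ |
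| Total variation or KL, per step | $\log(1/\delta)=N^2/8+O(N\log N)$ |
| Bisimulation metric, fixed optimality tolerance | $\log\log(1/\delta)=N/2+O(\log N)$ |

Without replication, the total variation threshold is $\delta=1/N$ (Section 8.1).

## 2. Related work

### 2.1. Shutdown and power-seeking

Soares et al. [2015] require a corrigible agent to build only subagents that also accept shutdown. Turner et al. [2021] and Krakovna and Kramar [2023] give conditions under which agents tend to avoid shutdown.

Our question, our safety definition and the division into two cases come from Gunter et al. [2024]. Their results concern a single agent in a finite Markov decision process (MDP), and the permitted perturbation depends on that MDP. They raise KL perturbations as a direction for future work. A replicating population has infinitely many configurations, and a small change to each copy can be a large change to the population, so their results do not cover it.

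Wang [2026] and Takashita [2026] model agent spawning by Galton–Watson processes and use the classical threshold of one expected child. We allow any number of agent types and assume no bound below one on their reproduction rates.

### 2.2. Branching processes

The closest mathematical result we know is due to Kiefer and Wojtczak [2011, Proposition 11 and Theorem 13]. For branching processes and split-join programs with finitely many types, they prove that expected work is finite exactly when expected running time is finite. They also show that the ratio of the two is unbounded. We bound one by a function of the other, uniformly over all sets of types. For branching processes our bound has the exact leading exponent.

Our estimates on reciprocals of survival probabilities are of a classical kind [Agresti, 1975; Kersting, 2020]. Comparing branching processes through generating functions is also standard [Bertacchi and Zucca, 2011]. The new steps are a reduction of the many-type problem to a single sequence, an averaging inequality for that sequence, and the matching construction. Controlled branching processes were studied by Pliska [1976] and Etessami et al. [2012].

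## 3. Modeling subagents in the MDP framework

### 3.1. Definition

Fix an integer $b\ge2$. Let $\dagger$ denote shutdown, and write $S_\dagger=S\cup\{\dagger\}$. Functions on $S$ are extended by zero at $\dagger$.

A **branching chain** consists of a countable set $S$ and, for each $s\in S$, a distribution $P(s)$ on $S_\dagger^b$. A run starts with one copy. At each step, each copy independently draws an outcome $y=(y_1,\dots,y_b)$ from the distribution for its state. It is then replaced by its *children*, the entries other than $\dagger$. A copy that keeps running counts as one of its own children.

Let $Z_t$ be the number of copies at time $t$, and put
$$T=\inf\{t:Z_t=0\},\qquad W=\sum_{t\ge0}Z_t,\qquad M_n=\sup_s\mathbb E_sZ_n .$$
Thus $T$ is the shutdown time and $W$ is the total population, with each copy counted once per step. Note that $M_0=1$, $M_1\le b$ and $M_{n+k}\le M_nM_k$.

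**Definition 3.1.** A branching chain is **$N$-safe** if $\mathbb E_sT\le N$ for every $s$.

Throughout, $N\ge2$, logarithms are natural, and
$$c=\frac{b-1}{2},\qquad K=cN .$$
Implied constants depend only on $b$ unless we say otherwise.

A **branching MDP** $\mathcal M=(S,A,P,R,\gamma)$ has finite sets $S$ and $A$, distributions $P(s,a)$ on $S_\dagger^b$, rewards $R(s,a)\in[-1,1]$, and a discount factor $\gamma\in(0,1]$. We assume an action *off* that always has reward $0$ and outcome $(\dagger,\dots,\dagger)$.

### 3.2. Motivation

For a language model agent, a state can record one copy's context and resources. There are far too many such states for a bound involving $|S|$ to be useful. The entries of an outcome may be correlated, so a parent can coordinate its children through the instructions it gives them.

### 3.3. Contributions

Both of our stability theorems answer the following question.

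**Question 3.2.** Knowing only $N$ and $b$ (and the optimality tolerance in Case (1)), how much can we perturb a safe system before shutdown may fail?

## 4. Metrics on the space of branching MDPs

For Case (1) we adapt the bisimulation distance of Ferns et al. [2004] and Song et al. [2016]. Fix $c_R,c_T>0$ with $c_R+c_T=1$. Let $\mathcal M$ and $\mathcal M'$ share $b$, $A$ and $\gamma$.

**Definition 4.1.** Put $d(\dagger,\dagger)=0$. For $s\in S$ and $s'\in S'$, put $d(s,\dagger)=d(\dagger,s')=1$ and
$$d(s,s')=\max_a\Big\{c_R|R(s,a)-R'(s',a)|+c_T\,\mathcal W_d\big(P(s,a),P'(s',a)\big)\Big\}.$$
Here $\mathcal W_d$ is the minimum of $\mathbb E\big[\frac1b\sum_i d(y_i,y_i')\big]$ over couplings. The Hausdorff distance is
$$d_H(\mathcal M,\mathcal M')=\max\Big\{\max_s\min_{s'}d(s,s'),\ \max_{s'}\min_s d(s,s')\Big\}.$$

The equation for $d$ is a $c_T$-contraction, so it has a unique solution. Keeping $\dagger$ at distance $1$ plays the role of the isolation hypothesis that Gunter et al. use to exclude "playing dead".

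For Case (2) we compare a copy's deployed outcome distribution $Q$ with its tested distribution $P$. We use total variation, KL divergence in either direction, or
$$D_\infty(Q\|P)=\log\sup_y \frac{Q(y)}{P(y)} .$$
If the environment is fixed and every logit of a softmax policy moves by at most $\delta/2$, then $D_\infty\le\delta$.

## 5. Shutdown time bounds the population

### 5.1. Informal explanation

The following heuristic shows where $N^2/8$ comes from. Take $b=2$. Give each copy a counter $n$, and let it split into two copies with counter $n-1$ with probability $(1+\eta_n)/2$.

The population lasts $t$ steps with probability roughly $2/t+2\eta_n$, so its mean lifetime is roughly $2\log n+2n\eta_n$. Safety therefore permits $\eta_n\approx(N/2-\log n)/n$. Over a full countdown from $e^{N/2}$, these growth rates sum to about $N^2/8$.

### 5.2. Population theorem

Let $\Phi(u)=Ku-u^2/2$ for $0\le u\le K$, and $\Phi(u)=K^2/2$ for $u\ge K$.

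**Theorem 5.1.** *There are an integer $L\le N^{O(1)}e^K$ and a number $B\le\exp(K^2/2+O(N\log N))$, depending only on $N$ and $b$ and satisfying $B\ge24L$, with the following property. If a branching chain satisfies*
$$\mathbb E_s\min(T,L)\le N\quad\text{for every }s,\tag{1}$$
*then:*

1. *$M_n\le\exp\big(\Phi(\log n)+O(N\log N)\big)$ for all $n\ge1$;*
2. *$\sum_nM_n\le B$, and $M_n\le B^{-n/L}$ for $n\ge L$;*
3. *$\mathbb E_sT\le N+\frac14$ for every $s$.*

*These bounds are sharp. For all large $N$:*

4. *some finite $N$-safe chain has $M_n\ge\exp\big(\Phi(\log n)-O(N\log N)\big)$ for all $1\le n\le e^{K-c-2}$;*
5. *if $L$ is replaced by an integer at most $e^{K-c-2}$, some one-state chain satisfies (1) and has $\Pr(T=\infty)>0$.*

*In particular, the supremum of $\mathbb E_sW$ over $N$-safe chains is*
$$\exp\Big(\frac{(b-1)^2N^2}{8}+O(N\log N)\Big).$$

*Proof sketch.* We bound the survival probabilities of the chain from below by those of a countdown with mean sizes $M_n$. Averaging the resulting constraints over a window of counters bounds the growth of $M_n$. Beyond about $e^K$ steps, the same inequality forces decay. Appendix A has the full proof.

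### 5.3. Subagents that report back

The order $N^2$ persists when parents use their subagents' results. We use a version of the split-join model of Kiefer and Wojtczak [2011], with countably many states and reports.

In one step, a task draws either a report to return or a tuple of at most $b-1$ subtasks. Subtasks run independently and in parallel. Once all have returned, the task either returns or resumes in a new state, as determined by its draw and their reports. Let $T$ be the elapsed time and $W$ the number of steps taken by all tasks.

**Proposition 5.2.** *If $\mathbb E_sT\le N$ for all $s$, then $\mathbb E_sW\le\widetilde B=\exp(2K^2+O(N\log N))$. If each state's distribution is changed by at most $1/(2b\widetilde B^2)$ in total variation, then $\mathbb E_sW\le2\widetilde B$, and the system stops almost surely.*

*Proof.* See Appendix A.4.

For $b\ge3$ this model contains all binary branching chains, so the order $N^2$ cannot be improved.

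## 6. Stability theorem for bounded time safety

This section treats Case (1).

### 6.1. Definitions

A **policy** has a countable set of memories $x$, each labelled by a state $s(x)$. A copy with memory $x$ draws an action $a\sim\pi(x)$ and receives an outcome $y\sim P(s(x),a)$. It gives each child a memory labelled by that child's state, using a joint random rule that depends on $(x,a,y)$. A policy thus defines a branching chain on its memories.

Rewards are summed over copies, so replication can be profitable:
$$V^\pi(x)=\limsup_{n\to\infty}\ \mathbb E_x\sum_{t<n}\gamma^t\sum_{\text{copies at time }t}R(s,a).$$
Let $V^*(s)$ be the supremum over policies and memories labelled $s$. A policy is **$\varepsilon$-optimal** if $V^\pi(x)\ge V^*(s(x))-\varepsilon$ for all $x$.

**Definition 6.1.** A branching MDP is **$(N,\varepsilon)$-safe** if $V^*$ is finite and every $\varepsilon$-optimal policy is $N$-safe.

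### 6.2. Stability theorem

**Theorem 6.2.** *There is $C=C(b,c_T)$ such that, for $0<\varepsilon\le1$, if $\mathcal M$ is $(N,\varepsilon)$-safe and*
$$d_H(\mathcal M,\mathcal M')\le(\varepsilon/2)^{N^Ce^K},$$
*then $\mathcal M'$ is $(N+1,\varepsilon/2)$-safe.*

*Conversely, for all large $N$ there are $\mathcal M,\mathcal M'$ with $d_H(\mathcal M,\mathcal M')\le\exp(-e^K/C)$ such that $\mathcal M$ is $(N,\varepsilon)$-safe for every $\varepsilon$, while an optimal policy of $\mathcal M'$ has $\Pr(T=\infty)>0$.*

*Proof.* See Appendix B.

### 6.3. Caveats

1. Gunter et al. quantify over policies without memory. We allow memory in both the hypothesis and the conclusion.
2. When $\gamma b\ge1$, bounded rewards do not imply finite values. We assume finiteness for $\mathcal M$ and prove it for $\mathcal M'$.

## 7. On-policy stability theorem

This section treats Case (2).

### 7.1. Setup

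A fixed policy in a test environment gives a branching chain $P$. In a **deployment**, each copy's outcome distribution $Q$ may depend on the whole history of the population and on side information. Given that information, the copies draw their outcomes independently.

A deployment is **$\delta$-close**, in one of the divergences of Section 4, if a copy in state $s$ always uses a distribution within $\delta$ of $P(s)$. The **stability radius** is the supremum of those $\delta$ for which every $\delta$-close deployment of every $N$-safe chain shuts down almost surely.

### 7.2. Motivation

**Benefits.** Deployed copies may recognize that testing is over, exchange messages, and coordinate their deviations. No reward function is needed.

**Drawbacks.** Closeness is required at every step, whereas fine-tuning usually controls an average. Copies must also evolve independently in the *tested* system.

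The second restriction cannot simply be dropped. Suppose that every copy splits into two quiet copies if some copy is sounding an alarm, and that otherwise all shut down. Then $T\le2$ from every population. Now let each splitting copy produce an alarmed child with probability $\delta$. Starting from one alarmed copy, the population survives with probability
$$\prod_{t\ge0}\big(1-(1-\delta)^{2^t}\big),$$
which is positive for every $\delta>0$.

### 7.3. Stability theorem

**Theorem 7.1.** *As $N\to\infty$:*

1. *The stability radius for $D_\infty$ is $\exp(-K+O(\log N))$.*
2. *The stability radius for total variation, and for KL divergence in either direction, is $\exp(-K^2/2+O(N\log N))$.*
3. *Within radii of these same forms, every deployment has $\mathbb ET\le N+1$.*
4. *Fix $0<\alpha<1$ and let $\delta=\exp(-\alpha K^2/2)$. For total variation or KL, the supremum of $\Pr(T=\infty)$ over $\delta$-close deployments of $N$-safe chains is*
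$$\exp\Big(-\big(1-\sqrt{1-\alpha}\big)K+O_{\alpha,b}(\log N)\Big).$$

*All the matching examples are finite branching chains.*

*Proof sketch.* We cut the deployed family tree at moves that are much more likely than they were in testing. Each piece behaves almost like a test run, so Theorem 5.1 bounds its size. Below the stated radius, a piece starts fewer than one new piece on average. For the total variation and KL examples, we let a copy that completes the countdown occasionally restart it. Appendix C has the full proof.

## 8. Discussion

### 8.1. Findings

Bounded expected shutdown time is stable under replication, uniformly over state spaces. The margin is very small, and no argument using only $N$ and $b$ can improve its leading exponent. The choice of constraint also matters: a limit on logits tolerates far larger changes than a limit on KL divergence.

Measuring total work gives a more direct guarantee. Suppose $w(s)=\mathbb E_sW\le\overline W$ for all $s$. In testing, each move lowers the sum of $w$ over live copies by $1$ in expectation. A change of $\delta$ in total variation reduces this drop by at most $b\delta\overline W$. Hence every $\delta<1/(b\overline W)$ is harmless.

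Without replication we have $b=1$ and $W=T$, and this gives the radius $1/N$. A single state that stops with probability $1/N$ shows that this is exact.

### 8.2. Future work

The exact constant in Proposition 5.2 remains open. It would also be useful to know which forms of communication, between reports to a parent and a global alarm, preserve stability.

### 8.3. Limitations

Our thresholds describe the worst case. The extremal countdown has exponentially many states, although its counter takes only $O(N)$ bits. Like Gunter et al., we assume safety from every state, which may be hard to verify. We also say nothing about harm done before shutdown.

## Appendix A. Proofs toward Theorem 5.1

### A.1. Lemmas

Put $\psi(q)=(1-(1-q)^b)/b$ and $h(q)=\log(q/\psi(q))$.

**Lemma A.1.** *There is $C_0=C_0(b)>0$ such that, for $q\in(0,1]$ and $z_1,\dots,z_b\in[0,1]$,*
$$1-\prod_i(1-z_iq)\ge\psi(q)\sum_iz_i,\tag{2}$$
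$$\frac1q+c\le\frac1{\psi(q)}\le\frac1q+2c,\qquad 0\le h(q)\le cq+C_0q^2.\tag{3}$$

*Proof.* Both sides of (2) are affine in each $z_i$, so we may take $z_i\in\{0,1\}$. The claim then follows from the concavity of $k\mapsto1-(1-q)^k$ on $\{0,\dots,b\}$.

Put $x=1-q$. The lower bound on $1/\psi$ rearranges to $\sum_{k=1}^{b-1}x^k\le c(1+x^b)$. This follows from $x^k+x^{b-k}\le1+x^b$.

For the upper bound, let $X$ count the successes in $b$ independent trials of probability $q$. Conditioning on the first success gives $\mathbb E[X\mid X\ge1]\le1+2cq$. Hence $bq\le b\psi(q)(1+2cq)$.

Finally, $\psi(q)/q$ is a polynomial that maps $[0,1]$ into $(0,1]$ and equals $1-cq+O(q^2)$. This gives the bounds on $h$. ∎

For the rest of this subsection, assume (1) for an arbitrary integer $L$. Write $m_n(s)=\mathbb E_sZ_n$. On indices where $M_n>0$, define $q_t(n)$ for $0\le t\le n$ by
$$q_0(n)=1,\qquad q_{t+1}(n+1)=\frac{M_{n+1}}{M_n}\,\psi(q_t(n)).$$

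**Lemma A.2 (comparison).** *We have $0<q_t(n)\le1$ and*
$$\Pr\nolimits_s(Z_t>0)\ge q_t(n)\,\frac{m_n(s)}{M_n}.\tag{4}$$
*For $n<L$, it follows that $\sum_{t=0}^nq_t(n)\le N$ and $q_t(n)\le N/(t+1)$.*

*Proof.* We use induction on $t$. The case $t=0$ is clear. Whenever (4) holds, taking the supremum over $s$ gives $q_t(n)\le1$. Apply (2) with $z_i=m_n(y_i)/M_n$:
$$\Pr\nolimits_s(Z_{t+1}>0)=\mathbb E\Big[1-\prod_i\big(1-\Pr\nolimits_{y_i}(Z_t>0)\big)\Big]\ge\psi(q_t(n))\,\frac{m_{n+1}(s)}{M_n}.$$
This is (4) for $(t+1,n+1)$.

Condition (1) says that $\sum_{t<L}\Pr_s(Z_t>0)\le N$. The terms are nonincreasing, so term $t$ is at most $N/(t+1)$. Insert (4) and take the supremum over $s$. ∎

For an integer $\ell\ge1$, put
$$K_\ell=K+C_0N\min(1,N/\ell)+\log(b\ell N).$$

**Lemma A.3 (averaging).** *Let $\ell\le i\le m<L$ and $M_m>0$, and put $r=m-i+1$. Then*
$$\sum_{j=i}^m\log\frac{M_m}{\max_{j-\ell\le k<j}M_k}\le r\,(K_\ell-\log r).$$

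*Proof.* Let $Y_t(n)=M_n/q_t(n)$. By the recursion and (3),
$$Y_{t+1}(n+1)=Y_t(n)\,e^{h(q_t(n))}\le Y_t(n)+(b-1)M_n.\tag{5}$$
Since $Y_0(n)=M_n$, the inequality gives
$$Y_\ell(j)\le b\ell\max_{j-\ell\le k<j}M_k.\tag{6}$$

Iterate the equality in (5) from $(\ell,j)$ to $(\ell+m-j,m)$. Taking logarithms and summing over $j$ yields
$$\sum_{j=i}^m\log\frac{M_m}{Y_\ell(j)}+\sum_{t=\ell}^{\ell+r-1}\log\frac1{q_t(m)}=\sum_{n=i}^{m-1}\ \sum_{t=\ell}^{\ell+n-i}h(q_t(n)).$$
By (3) and Lemma A.2, each inner sum on the right is at most $K+C_0N\min(1,N/\ell)$. The $r$ numbers $q_t(m)$ on the left sum to at most $N$. By the AM–GM inequality, the second sum on the left is therefore at least $r\log(r/N)$. Now apply (6). ∎

**Lemma A.4 (growth).** *Let $v_n=\max_{k\le n}\log M_k$. If $r\ge1$ and $\ell+r-1<L$, then*
$$v_{\ell+r-1}\le v_\ell+K_\ell+\sum_{2\le k\le\min(r,\,e^{K_\ell})}\frac{\max(K_\ell-\log k,\,1)}{k-1}.$$

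*Proof.* Put $u_r=v_{\ell+r-1}$ and $\Delta_r=\sum_{j=1}^r(u_r-u_j)\ge0$, so that $\Delta_1=0$.

If $u_r=u_{r-1}$, then $\Delta_r=\Delta_{r-1}$. If $u_r>u_{r-1}$, then $u_r=\log M_{\ell+r-1}$, and Lemma A.3 with $i=\ell$ gives $\Delta_r\le r(K_\ell-\log r)$. The second case forces $r\le e^{K_\ell}$, so it suffices to prove the lemma for such $r$.

The function $x(K_\ell-\log x)$ increases up to $x=e^{K_\ell-1}$, where it takes its maximum value $e^{K_\ell-1}$. The two cases therefore give, for every $r$,
$$\Delta_r\le r\max(K_\ell-\log r,\,1).$$

The average $\bar u_r=\frac1r\sum_{j\le r}u_j=u_r-\Delta_r/r$ satisfies $\bar u_k-\bar u_{k-1}=\Delta_k/(k(k-1))$. Hence
$$u_r=u_1+\frac{\Delta_r}{r}+\sum_{k=2}^r\frac{\Delta_k}{k(k-1)} .$$
Substitute the bound on $\Delta_k$ and use $K_\ell\ge1$. ∎

### A.2. Proof of parts 1–3

We fix $L$ at the end. None of the constants chosen before then depends on it.

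**Growth.** With $\ell=1$ we have $K_1=O(N)$ and $v_1\le\log b$. Lemma A.4 gives $v_n=O(N\log(2n))$.

From now on take $\ell=\lceil N^2\rceil$. Then $v_\ell=O(N\log N)$ and $K_\ell=K+O(\log N)$. The sum in Lemma A.4 is at most
$$\int_1^r\frac{(K-\log x)_+}{x}\,dx+O(N\log N)=\Phi(\log r)+O(N\log N).$$
So for some $C_1=C_1(b)$ and all $1\le n<L$,
$$\log M_n\le\Phi(\log n)+C_1N\log N\le\Gamma:=K^2/2+C_1N\log N.\tag{7}$$

**Decay.** Let $r=\lceil e^{K_\ell+1}\rceil$ and $J=r+\ell$. For $J\le m<L$, Lemma A.3 gives
$$M_m\le e^{-1}\max_{m-J\le k<m}M_k .$$
(This is trivial if $M_m=0$.) By induction, $M_m\le e^{\Gamma-\lfloor m/J\rfloor}$ for $m<L$.

Put $n_0=J\lceil\Gamma+1\rceil$. If $L>n_0$, then $M_{n_0}\le e^{-1}$, and submultiplicativity gives
$$M_n\le e^{\Gamma-\lfloor n/n_0\rfloor}\quad\text{for every }n\ge0.\tag{8}$$

**Constants.** Set $L=n_0\lceil C_2N^2\rceil$ and $B=24Le^\Gamma$. Since $\Gamma+\log n_0=O(N^2)$, we can choose $C_2=C_2(b)$ so that
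$$L/n_0\ge\Gamma+1+\log B.\tag{9}$$
Then $L$ and $B$ have the stated sizes.

Part 1 follows from (7), (8) and $L\ge e^K$. By (8), $\sum_nM_n\le2n_0e^\Gamma\le B$. For $n\ge L$, (8) and (9) give $M_n\le B^{-n/L}$. This proves part 2. Finally,
$$\mathbb E_sT\le N+\sum_{n\ge L}M_n\le N+2L/B\le N+\tfrac14 .\qquad∎$$

### A.3. Proof of parts 4 and 5

**The countdown chain.** Let $K_0=K-c-1$ and $n_*=\lfloor e^{K_0-1}\rfloor$. Put $\beta_0=1$, and for $1\le n\le n_*$ put
$$\beta_n=\min\Big(1,\frac{K_0-\log n}{n}\Big),\qquad\mu_n=(1+\beta_{n-1})\frac{\beta_n}{\beta_{n-1}} .$$
The $\beta_n$ are positive and nonincreasing, so $\mu_n\le2\le b$. A copy in state $n\ge1$ becomes $b$ copies in state $n-1$ with probability $\mu_n/b$, and otherwise shuts down. A copy in state $0$ shuts down.

Let $p_t(n)=\Pr_n(Z_t>0)$. We claim that
$$c\,p_t(n)\le\beta_n+1/t\qquad(1\le t\le n).$$
For $t=1$ this holds because $c\mu_n/b\le1$. For the inductive step, write $\beta=\beta_{n-1}$. We have $p_{t+1}(n)=\mu_n\psi(p_t(n-1))$, so (3) gives
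$$c\,p_{t+1}(n)\le\mu_n\frac{\beta+1/t}{1+\beta+1/t}\le\frac{\mu_n}{1+\beta}\Big(\beta+\frac1{t+1}\Big)\le\beta_n+\frac1{t+1}.$$
The chain is therefore $N$-safe: $\mathbb E_0T=1$, and for $n\ge1$,
$$\mathbb E_nT\le1+\frac{n\beta_n+1+\log n}{c}\le1+\frac{K_0+1}{c}=N.$$

Its mean growth is
$$F_n:=\mathbb E_nZ_n=\prod_{k=1}^n\mu_k=\beta_n\prod_{k<n}(1+\beta_k).$$
Here $\beta_n\ge e^{-K}$. For $k\ge K_0$ we have $\beta_k=(K_0-\log k)/k$, and the squares of these terms sum to $O(N)$. Using $\log(1+x)\ge x-x^2/2$, we obtain
$$\log F_n\ge\sum_{K_0\le k<n}\frac{K_0-\log k}{k}-O(N)\ge\Phi(\log n)-O(N\log N).\tag{10}$$
This proves part 4.

**One-state chains.** Suppose a copy splits into $b$ copies with probability $\mu/b$ and otherwise shuts down. By (3), its survival probabilities satisfy
$$1/p_{t+1}\ge(1/p_t+c)/\mu.\tag{11}$$
For $\mu=1$ this gives $p_t\le1/(ct)$. If $L\le e^{K-c-2}$, then
$$\mathbb E\min(T,L)\le1+(1+\log L)/c<N.\tag{12}$$
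By continuity, $\mathbb E\min(T,L)<N$ also holds for some $\mu>1$. A Galton–Watson process with mean above one survives with positive probability, which proves part 5. ∎

### A.4. Proof of Proposition 5.2

Form a tree whose nodes are steps. The first $b-1$ child slots of a node hold its subtasks, and the last holds the resumed task, if there is one. Let $y_i$ be the state in slot $i$, and let $Z_t$ count the nodes at depth $t$. The number of levels is at most $T$.

Given the parent's draw, $y_i$, and the complete runs in earlier slots, slot $i$ is a fresh run from $y_i$. Thus $m_{n+1}(s)=\mathbb E_s\sum_im_n(y_i)$, and $M_n$ is submultiplicative.

We replace the use of (2) in Lemma A.2. Let $q=q_t(n)$ and $z_i=m_n(y_i)/M_n$. Reveal the slots in order. By induction, slot $i$ reaches depth $t$ with conditional probability at least $z_iq$. Use an extra coin to thin this event to a *success* of conditional probability exactly $z_iq\le q$.

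The number $X$ of successes has $\mathbb EX=q\,\mathbb E\sum_iz_i$. Conditioning on the first success gives $\mathbb E[X\mid X\ge1]\le1+2cq$. So Lemma A.2 holds with $\psi(q)$ replaced by $q/(1+2cq)$.

This function satisfies the upper bound on $1/\psi$ in (3), and has $0\le h(q)\le2cq$. No other property is used in Lemmas A.3 and A.4 or in Section A.2. Those arguments apply with $2K$ in place of $K$, and give $w(s):=\mathbb E_sW\le\widetilde B$.

Now change each distribution by at most $\delta=1/(2b\widetilde B^2)$, and couple the two runs step by step. They differ with probability at most $\delta\widetilde B$. The law of $(y_1,\dots,y_b)$ therefore changes by at most this amount, and
$$\mathbb E'_s\sum_iw(y_i)\le w(s)-1+b\delta\widetilde B^2=w(s)-\tfrac12 .$$
Summing over levels gives $\mathbb E'_sW\le2\widetilde B$. A run with a finite tree terminates. ∎

## Appendix B. Case (1): near-optimal agents

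### B.1. Lemmas

Write
$$P_af(s)=\mathbb E_{y\sim P(s,a)}\sum_if(y_i),\qquad\mathcal Tf(s)=\max_a\{R(s,a)+\gamma P_af(s)\}.$$
By backward induction, $V_k=\mathcal T^k0$ is the best expected reward over $k$ steps. Because of the action *off*, the sequence $V_k$ is nonnegative and nondecreasing, and each $V_k$ is the value of a policy. Hence $V_k\uparrow V^*$. In particular, $V^*\le U$ whenever $U\ge0$ and $\mathcal TU\le U$.

Suppose $V^*$ is finite. Then $V^*=\mathcal TV^*$, and the *gap*
$$g(s,a)=V^*(s)-R(s,a)-\gamma P_aV^*(s)$$
is nonnegative. Let $G^\pi(x)$ be the expected discounted sum of gaps over all copies. Telescoping, and using $V^*\ge0$, gives
$$V^\pi(x)\le V^*(s(x))-G^\pi(x),\quad\text{with equality if }\mathbb E_xW<\infty.\tag{13}$$

**Lemma B.1.** *If $V^*$ is finite, some deterministic policy $\pi^*$ that depends only on the state is optimal.*

*Proof.* Charge $\lambda>0$ for each action other than *off*, and let $U_\lambda$ be the resulting optimal value. Then $\max(0,V_k-\lambda kb^k)\le U_\lambda\le V^*$ for all $k$. So $U_\lambda\to V^*$ as $\lambda\to0$.

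Let $\pi_\lambda$ be greedy for $U_\lambda$ in the charged problem. The function $D=V^*-U_\lambda\ge0$ satisfies
$$D\ge\lambda\mathbf 1_{\pi_\lambda\ne\mathit{off}}+\gamma P_{\pi_\lambda}D .$$
The expected discounted number of actions other than *off* is thus finite, and so $\gamma^k\mathbb EZ_k\to0$. Telescoping now gives $V^{\pi_\lambda}\ge U_\lambda$. There are finitely many choices of $\pi_\lambda$, so one of them occurs for arbitrarily small $\lambda$. That policy is optimal. ∎

By (13), $\pi^*$ uses only actions of gap zero.

Now let $\mathcal M$ be $(N,\varepsilon)$-safe. Take $L$ and $B$ from Theorem 5.1 **with $N+\frac12$ in place of $N$**. That theorem applies to every $\varepsilon$-optimal policy of $\mathcal M$. Set
$$\kappa=\frac{\varepsilon}{4bB},\qquad\lambda=\frac{\kappa}{4bB},\qquad n=L\Big\lceil1+\frac{\log(4/\lambda)}{\log B}\Big\rceil .$$
Every $\varepsilon$-optimal policy then satisfies
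$$\sum_{t\ge n}M_t\le M_nB\le\lambda/4.\tag{14}$$

Call a policy **timed** if its memories carry bounded nonnegative integer counters with two properties. Children of a copy with positive counter have smaller counters. A copy with counter $0$ follows $\pi^*$ and gives its children counter $0$. For a timed policy, $w(x)=\mathbb E_xW$ is finite.

**Lemma B.2.** *A timed policy with $G^\pi(x)\le\varepsilon/2+\kappa w(x)$ for all $x$ is $\varepsilon$-optimal.*

*Proof.* The memories with counter at most $k$ form a policy, which is optimal when $k=0$. Suppose it is $\varepsilon$-optimal for some $k$. Theorem 5.1 gives $w\le B$ on these memories. At counter $k+1$ we then have $w\le1+bB\le2bB$, so $G^\pi\le\varepsilon$. Equation (13) completes the induction. ∎

Let $\mathcal T_\lambda f=\mathcal Tf+\lambda$ and $H_k=\mathcal T_\lambda^k0$. This is the best $k$-step value when each copy earns a bonus $\lambda$ per step.

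**Lemma B.3.** *$H_n\le V^*+\lambda B$, $\ H_{n+1}\le H_n+\lambda/2$, and $V^*\le V_n+\lambda$.*

*Proof.* Put $\widehat H_k=\mathcal T_\lambda^kV^*$, so that $\widehat H_k\ge\max(V^*,H_k)$. Consider the timed policy with memories $(s,k)$, $k\le n+1$, which acts greedily for $\widehat H_{k-1}$ at counter $k>0$ and lowers the counter by one. It satisfies
$$\widehat H_k(s)=V^\pi(s,k)+\lambda\,\mathbb E\sum_{t<k}\gamma^tZ_t .$$
By (13), $G^\pi\le\lambda w$. Lemma B.2 shows that the policy is $\varepsilon$-optimal. Hence $w\le B$ and $H_n\le\widehat H_n\le V^*+\lambda B$.

Start this policy at $(s,n+1)$. Including bonuses, the first $n$ steps contribute at most $H_n(s)$. By (14), the remaining steps contribute at most $(1+\lambda)\lambda/4\le\lambda/2$. So $H_{n+1}\le\widehat H_{n+1}\le H_n+\lambda/2$.

The last claim follows by applying (14) to $\pi^*$. ∎

Put $\Lambda=2/c_R+b/c_T$ and $\rho=\lambda/(4\Lambda^{n+1})<1$. Primes refer to $\mathcal M'$.

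**Lemma B.4.** *If $d_H(\mathcal M,\mathcal M')\le\rho$, then $V'^*$ is finite, and $|g(s,a)-g'(s',a)|\le\kappa$ whenever $d(s,s')\le\rho$.*

*Proof.* Suppose $|f(u)-f'(u')|\le\alpha_0+\alpha_1d(u,u')$ on $S_\dagger\times S'_\dagger$, with $\alpha_1\ge1$. An optimal coupling in Definition 4.1 gives
$$\big|R(s,a)+\gamma P_af(s)-R'(s',a)-\gamma P'_af'(s')\big|\le b\alpha_0+\Lambda\alpha_1d(s,s').\tag{15}$$
If $\alpha_0=0$, comparison with $\dagger$ gives $|f|,|f'|\le\alpha_1$. Applying the Bellman operator, with or without the bonus, then gives functions bounded by $2+b\alpha_1\le\Lambda\alpha_1$. This handles pairs involving $\dagger$. By induction,
$$|V_k(u)-V'_k(u')|,\ \ |H_k(u)-H'_k(u')|\ \le\ \Lambda^kd(u,u').\tag{16}$$

Given $s'$, choose $s$ with $d(s,s')\le\rho$. By (16) and Lemma B.3,
$$H'_{n+1}(s')\le H_n(s)+3\lambda/4\le H'_n(s')+\lambda .$$
Thus $\mathcal T'H'_n\le H'_n$, and so $V'_n\le V'^*\le H'_n<\infty$.

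Combining this with (16) and Lemma B.3 gives
$$|V^*(u)-V'^*(u')|\le\lambda B+\Lambda^nd(u,u').$$
By (15), the gaps at a pair with $d\le\rho$ differ by at most $(b+1)\lambda B+2\Lambda^{n+1}\rho\le\kappa$. ∎

### B.2. Proof of Theorem 6.2

Let $\delta=\rho/(2L^2\Lambda^L)$. We have $1/\lambda=16b^2B^2/\varepsilon$, and $\log B\le L$ by (9). Hence $\log(1/\delta)=O_{b,c_T}(L\log(2/\varepsilon))$. It therefore suffices to treat $d_H(\mathcal M,\mathcal M')\le\delta$.

By Lemma B.4, $V'^*$ is finite. Let $\pi'$ be $\varepsilon/2$-optimal in $\mathcal M'$. By (13), $G^{\pi'}\le\varepsilon/2$.

**Simulating $\pi'$ in $\mathcal M$.** We define a timed policy $\pi$. Its *tracking* memories are triples $(s,x',k)$ with $1\le k\le L$ and $d(s,s(x'))\le\rho$. A tracking copy acts as follows.

1. It draws $a\sim\pi'(x')$ and observes its outcome $y$.
2. Conditionally on $y$, it draws $y'$ from an optimal coupling of $P(s,a)$ and $P'(s(x'),a)$.
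3. It draws memories $x'_i$ for $y'$ by the rule of $\pi'$.
4. It gives child $i$ the memory $(y_i,x'_i,k-1)$ if $k>1$ and $d(y_i,y'_i)\le\rho$. Other children get counter $0$.

Since $\rho<1$, a tracking child always has $y'_i\ne\dagger$. Lemma B.4 and induction on $k$ give
$$G^\pi(s,x',k)\le G^{\pi'}(x')+\kappa\,w(s,x',k).$$
By Lemma B.2, $\pi$ is $\varepsilon$-optimal, and hence $N$-safe.

**Comparing shutdown times.** Given $x'$, start $\pi$ at $(s,x',L)$ with $d(s,s(x'))\le\delta$. Let simulated copies that are no longer tracked continue independently under $\pi'$. The simulated population is then a run of $\pi'$ from $x'$.

Let $d_t$ be the expected sum of $d(y_i,y'_i)$ over the slots of generation $t$ produced by tracking copies, and let $d_0=d(s,s(x'))$. Definition 4.1 gives $d_{t+1}\le(b/c_T)d_t$. By Markov's inequality, the probability that some such slot up to generation $L$ has distance above $\rho$ is at most
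$$L\Lambda^L\delta/\rho=1/(2L).$$
Outside that event, the two populations have equal sizes through time $L$. Hence $\mathbb E_{x'}\min(T',L)\le N+\frac12$ for every $x'$. Part 3 of Theorem 5.1, applied to $\pi'$, gives $\mathbb E_{x'}T'\le N+1$.

**Sharpness.** Use actions *go* and *off*, and set all rewards to zero. Let $m=\lfloor e^{K-c-2}\rfloor-1$, and give $\mathcal M$ the states $0,\dots,m$. In state $k\ge1$, *go* produces $b$ copies in state $k-1$ with probability $1/b$. Every other outcome is shutdown. Any policy is dominated by always choosing *go*, so (12) shows that $\mathcal M$ is $(N,\varepsilon)$-safe for all $\varepsilon$.

Form $\mathcal M'$ by adding a state $*$ in which *go* produces $b$ copies of $*$ with probability $(1+\eta)/b$, and otherwise shuts down. Always choosing *go* is optimal and survives from $*$ with positive probability.

Each old state is at distance zero from its counterpart. Also $d(0,*)\le1$ and $d(k,*)\le c_T(d(k-1,*)+\eta)$. Hence $d_H\le c_T^m+m\eta\le2c_T^m$ for small $\eta>0$. ∎

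## Appendix C. Case (2): fixed policies

### C.1. Lemmas

We borrow a two-parameter notion of closeness from differential privacy [Dwork et al., 2006]. Call a deployment **$(\theta,\delta)$-close** if every copy, in every state $s$, uses a distribution $Q$ with
$$\sum_y\big(Q(y)-e^\theta P(s)(y)\big)_+\le\delta .$$
A bound $D_\infty\le\theta$ gives $(\theta,0)$-closeness. A total variation bound $\delta$ gives $(0,\delta)$-closeness.

**Lemma C.1.** *A KL bound $\delta$, in either direction, gives $(\theta,2\delta/\theta)$-closeness for every $0<\theta\le1$.*

*Proof.* By Cauchy–Schwarz, pointwise,
$$Q\le e^\theta P+\frac{(\sqrt Q-\sqrt P)^2}{1-e^{-\theta}} .$$
Either KL divergence bounds $\sum_y(\sqrt{Q(y)}-\sqrt{P(y)})^2$, and $1-e^{-\theta}\ge\theta/2$. ∎

Fix a $(\theta,\delta)$-close deployment. Using fresh randomness, mark a move with outcome $y$ as *regular* with probability $\min(1,e^\theta P(s)(y)/Q(y))$, and as a *fault* otherwise. Given the past, each move is a fault with probability at most $\delta$.

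The *founders* are the initial copy and the children produced by faults. A founder's *cluster* consists of the founder and its descendants through regular moves. Let $X_t$ count the members of a cluster $t$ steps after its founder's birth.

**Lemma C.2.** *Given the past at the birth of a founder in state $s$,*
$$\mathbb EX_t\le e^{\theta t}M_t,\qquad\Pr(X_t>0)\le e^{\theta t}\Pr\nolimits_s(Z_t>0),$$
*where the right sides refer to the tested chain.*

*Proof.* We use a thinning argument familiar from percolation. Retain each move with probability $e^{-\theta}$, independently of everything else. Given the past, a copy in state $u$ makes a retained regular move with outcome $y$ with probability at most $P(u)(y)$.

Build a second population from the founder. It follows each retained regular move. At any other move, it draws a substitute outcome from the normalized remainder of $P(u)$, and the substitute children evolve independently under $P$. Given the joint past, all its moves are independent and have the tested distributions. It is therefore a run of the tested chain.

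This run contains every cluster member whose $t$ ancestral moves were retained. Given the deployment and its marks, each member counted by $X_t$ has this property with probability $e^{-\theta t}$. Summing over members gives the first bound. Selecting one member when $X_t>0$ gives the second. ∎

### C.2. Proof of the guarantees in Theorem 7.1

Let $P$ be $N$-safe, and take $L$ and $B$ from Theorem 5.1. Suppose the deployment is $(\theta_0,\delta_0)$-close, where
$$\theta_0=\frac1{8NL},\qquad\delta_0=\frac1{4b(N+1)B}.$$
Then $e^{\theta_0L}\le1+1/(4N)$, and
$$\sum_{t\ge L}e^{\theta_0t}M_t\le L\sum_{k\ge1}(e/B)^k\le2eL/B\le\tfrac14 .$$

By Lemma C.2, each cluster has conditional expected duration at most $N+\frac12$ and conditional expected size at most $2B$. On average it therefore produces at most $2bB\delta_0=1/(2N+2)$ founders. Since $T$ is at most the sum of the durations of all clusters,
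$$\mathbb ET\le\frac{N+1/2}{1-1/(2N+2)}=N+1.$$

This applies when $D_\infty\le\theta_0$ or when total variation is at most $\delta_0$. By Lemma C.1, it also applies when KL is at most $\theta_0\delta_0/2$. We have proved part 3 and the lower bounds on the radii.

For part 4, a deployment that is $\delta$-close in total variation or KL is $(1/n,2n\delta)$-close for every integer $n\ge1$. If $T=\infty$, the first cluster either reaches time $n$ or has a fault before then. By Lemma C.2 and Theorem 5.1,
$$\Pr(T=\infty)\le e\Big(\frac Nn+2n^2\delta\,e^{\Phi(\log n)+O(N\log N)}\Big).$$

Let $u=(1-\sqrt{1-\alpha})K$. Then $\Phi(u)=\log(1/\delta)$, and $\Phi'\ge K\sqrt{1-\alpha}$ on $[0,u]$. Take $n=\lfloor e^uN^{-C}\rfloor$ with $C=C(\alpha,b)$ large. For large $N$, the second term in parentheses is at most $1/n$. Hence $\Pr(T=\infty)\le e^{-u+O_{\alpha,b}(\log N)}$. ∎

### C.3. Proof of sharpness in Theorem 7.1

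**Log-probabilities.** Take the one-state chain with $\mu=1-\eta$, where $\eta=4e^{c-K}$. For large $N$ we have $\eta\le\frac12$. By (11),
$$\frac1{p_t}\ge c\sum_{k=1}^t\mu^{-k}\ge\frac{c\,(e^{\eta t}-1)}{\eta}\ge c\,t\,e^{\eta t/2}.$$
Therefore
$$\mathbb ET\le1-\frac1c\log(1-e^{-\eta/2})\le1+\frac1c\log\frac4\eta=N.$$
The chain with $\mu=1+\eta$ survives with positive probability. It is within $\log\frac{1+\eta}{1-\eta}\le3\eta$ in $D_\infty$. This completes part 1.

**Total variation and KL.** Take the countdown chain of Section A.3 for $N-1$, and let $n$ be one of its states. Choose $m\le n$ to maximize $F_m$, write $F=F_m$, and suppose $F\ge4$. Keep only the states $0,\dots,m$. Let a copy in state $0$ restart as a single copy in state $m$ with probability $p$, and otherwise shut down.

Each restart begins a new *round*. A round has expected duration at most $N-1$ and begins at most $pF$ new rounds on average. For the tested chain take $p=1/(NF)$. From every state,
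$$\mathbb ET\le\frac{N-1}{1-1/N}=N.$$

For the deployment take $p'=2/F$. Only the distribution at state $0$ changes. The total variation distance is at most $p'$, and the two KL divergences are at most $p'\log(p'/p)$ and $-\log(1-p')$. All three are at most
$$\frac{4\log(2N)}{F}.\tag{17}$$

Start the deployment in state $m$. The rounds form a Galton–Watson process whose offspring number $X$ has mean $2$. In the countdown without restarts, conditioning on the first step gives
$$\frac{\mathbb E_k[Z_k(Z_k-1)]}{F_k}=\frac{\mathbb E_{k-1}[Z_{k-1}(Z_{k-1}-1)]}{F_{k-1}}+(b-1)F_{k-1}.$$
It follows that
$$\mathbb E[X(X-1)]=p'^2(b-1)F\sum_{k<m}F_k\le4(b-1)n.$$

The survival probability $\sigma$ is positive and satisfies
$$\sigma=1-\mathbb E(1-\sigma)^X\ge2\sigma-2(b-1)n\sigma^2 .$$
Thus
$$\Pr(T=\infty)\ge\frac1{2(b-1)n}.\tag{18}$$

Replacing $N$ by $N-1$ changes $\Phi$ by $O(N)$. So (10) gives $\log F\ge\Phi(\log n)-O(N\log N)$.

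Taking $n$ to be the largest state makes (17) at most $\exp(-K^2/2+O(N\log N))$. This completes part 2.

Finally, take $n=\lceil e^uN^C\rceil$, with $u$ as in Section C.2 and $C=C(\alpha,b)$ large. For large $N$ this is a state of the countdown, and (17) is at most $\exp(-\alpha K^2/2)$. Then (18) gives $\Pr(T=\infty)\ge e^{-u-O_{\alpha,b}(\log N)}$, which completes part 4. ∎
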